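# Inverted Columns Trap Symmetric and Nonsymmetric Nonnegative Matrix Factorization on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for symmetric nonnegative matrix factorization (NMF) are only known to reach a critical point. On products of random nonnegative factors, however, they are observed to reach an exact factorization, which suggests that such instances have no spurious local minima. We prove that this is false once the rank $r$ exceeds a constant and the dimension exceeds a fixed power of $r$. For half-normal, exponential or uniform factors, with high probability there are at least $r$ inequivalent spurious local minima, and for uniform factors there are $2^{\Omega(r)}$. At these minima some columns are negative images of the planted ones, although the relative squared error can be as small as $r^{-4+o(1)}$. The result holds for symmetric NMF, for its nonsymmetric reformulation with every penalty, and for ordinary rectangular NMF. The minima lie in separate components of sublevel sets, which SymANLS, SymHALS, ANLS and HALS cannot leave.

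## 1 Introduction

For a matrix $X\in\mathbb R^{n\times n'}$ and a rank $r$, NMF seeks two factors with $r$ columns that solve
$$\min_{U\ge0,\,V\ge 0}\ f_0(U,V)=\tfrac12\|X-UV^T\|_F^2.\tag{1}$$
When $X$ is symmetric, symmetric NMF asks instead for
$$\min_{U\ge0}\ \tfrac12\|X-UU^T\|_F^2.\tag{2}$$
Zhu, Li, Liu and Li [1] solve (2) through the reformulation of [3],
$$\min_{U\ge0,\,V\ge0}\ f_\lambda(U,V)=\tfrac12\|X-UV^T\|_F^2+\tfrac\lambda2\|U-V\|_F^2.\tag{3}$$
They prove that, for large $\lambda$, their alternating algorithms SymANLS and SymHALS converge to a critical point of (2).

Their experiments suggest much more. When $X=AA^T$ and $A$ has independent half-normal entries, the fitting error decays linearly toward zero. Algorithms for (1) are commonly tested in the same way, with uniform factors [4]. Without the sign constraints, every local minimum of matrix factorization is global [5]. It is therefore natural to ask whether NMF also has this property on random data, so that the guarantee of criticality could be upgraded to a guarantee of optimality.

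We show that it does not. The reason is that for large $r$ the average of a row $(a_1,\dots,a_r)$ of $A$ is almost equal to the mean $\mu$ of an entry. The constant vector is then almost in the column space of $A$, and a suitable reflection maps each row approximately to
$$T-a_1,\qquad a_j+\frac{T}{\mu r}\Big(a_1-\frac T2\Big)\quad(j\ge2).$$
For a large enough threshold $T$, the first column is an almost nonnegative *inverted* copy of the planted one, and the other columns barely move. To undo the inversion continuously, one must mix the first column into the others. We prove that this increases the error before it can decrease it.

**Main Contributions.**

- For every nonincreasing log-concave law of the entries, we show that problems (1), (2) and (3) have spurious local minima with high probability. This includes the model used in [1], and it holds for all $\lambda\geq0$ simultaneously.
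- For uniform entries, *every* nonempty set of at most $\beta_0r$ columns is inverted at some spurious local minimum, where $\beta_0>0$ is a constant. This gives exponentially many minima that are inequivalent under permutation and scaling.
- We show that these minima are surrounded by barriers. For every $\lambda>0$, SymANLS and SymHALS converge to a wrong factorization from an open set of initializations $U_0=V_0$.

**Related Work.** The guarantees of [1] were extended to further algorithms and models in [2, 6], and they still concern critical points. NMF is NP-hard [7], and a recent result gives hardness of both (1) and (2) at rank two [8]. These are worst-case statements.

The closest result is due to Zhang [9]. He shows that fully observed nonnegative recovery is benign for a rank-one ground truth, and he constructs spurious minima at higher rank from perfectly separated, severely imbalanced clusters. Our instances are typical samples, with dense and identically distributed columns. For random data, the earlier evidence that we know of points toward benign behavior. Bjorck et al. [10] establish a star-convexity property along typical lines, and Li and Liang [11] prove recovery by an alternating method from a warm start. Neither statement excludes the minima found here.

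Several of our tools have precedents. Searching over rotations of a square root of $X$ is the approach of [12]. The squared negative part of a rotated vector is the contrast function of nonnegative independent component analysis [13]. Our balancing of constraint forces resembles prestress stability of frameworks [14], and rigidity ideas were brought to NMF in [15]. Components of sublevel sets that contain no global minimizer are called spurious valleys in [16].

## 2 Transferring the Planted Factorization to an Inverted One

Let $p$ be a nonincreasing log-concave density on $[0,\infty)$. The half-normal law, the exponential law and the uniform law on $[0,1]$ are examples. Let $A\in\mathbb R^{n\times r}$ have independent entries with density $p$, and let $X=AA'^T$. We consider two models.

- In the *symmetric model*, $A'=A$ and $\lambda\ge0$ is arbitrary.
- In the *rectangular model*, $A'\in\mathbb R^{n'\times r}$ is an independent matrix of the same kind, $n'\ge n$, and $\lambda=0$.

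The optimal value is zero in both models. Given $\beta_0>0$, call $B\subset\{1,\dots,r\}$ *admissible* if $|B|=1$, or if $p$ is uniform and $1\le|B|\le\beta_0r$.

**Theorem 1.** *There are constants $\beta_0,c,C>0$, depending only on $p$, with the following property. Suppose $r\ge1/\beta_0$ and $n\ge r^C$. With probability at least $1-1/n$, for every admissible $B$ and every $\lambda$ allowed in the model, there is a nonempty set $\mathcal T_B$ that is both open and closed in some sublevel set $\{U,V\ge0: f_\lambda\le\bar f\}$ and satisfies the following, where $k=|B|$.*

*(a) Every $(U,V)\in\mathcal T_B$ obeys*
$$c\,\frac{k^{3/2}}{r^4}\le\frac{\|X-UV^T\|_F^2}{\|X\|_F^2}\le C\,\frac{k^{3/2}}{r^4}\log^C\frac rk .$$

*(b) For every $(U,V)\in\mathcal T_B$, the sample correlation between the $j$-th columns of $U$ and $A$ is below $-0.99$ if $j\in B$ and above $0.99$ if $j\notin B$. The same holds for $V$ and $A'$.*

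*(c) The set $\mathcal T_B$ contains a local minimizer of $f_\lambda$ over $U,V\geq0$.*

*(d) In the symmetric model, the set $\mathcal S_B=\{U:(U,U)\in\mathcal T_B\}$ does not depend on $\lambda$, has nonempty interior, and contains a local minimizer of (2).*

By (a), all these minimizers are spurious. The planted columns are almost uncorrelated, so (b) shows that different sets $B$ give different minimizers even after permuting and rescaling columns.

**Corollary 1.** *Under the conditions of Theorem 1, each of (1), (2) and (3) has at least $r$ inequivalent spurious local minimizers. If $p$ is uniform, each has at least $\binom r{\lfloor\beta_0r\rfloor}=2^{\Omega(r)}$.*

We now describe the construction. Scale $p$ to have variance one, and let $\mu$ be its mean. Put
$$\beta=k/r\le\beta_0,\qquad L=\log(1/\beta),\qquad \rho=\beta^{1/8}.$$
Constants $c,C$ depend only on $p$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. We write $x\lesssim y$, or $x=\tilde O(y)$, for $|x|\le CL^Cy$. The symbol $o(1)$ refers to $\beta\to0$, uniformly in $r$, and $\beta_0$ is taken sufficiently small. Note that $1/r\le\beta$, and that every positive power of $\beta$ dominates the hidden factors $L^C$. The Euclidean norm of a vector is denoted by $|\cdot|$.

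Order the indices so that $B$ comes first. For an angle $\theta$, define the symmetric orthogonal matrix
$$Q=\begin{bmatrix}-I+\frac{1-\cos\theta}{k}\mathbf 1\mathbf 1^T&\frac{\sin\theta}{\sqrt{k(r-k)}}\mathbf 1\mathbf 1^T\\[4pt] \frac{\sin\theta}{\sqrt{k(r-k)}}\mathbf 1\mathbf 1^T&I-\frac{1-\cos\theta}{r-k}\mathbf 1\mathbf 1^T\end{bmatrix},\qquad m=\mu Q\mathbf 1,\qquad M=I+mm^T.\tag{4}$$
Dividing $X$ by $\sqrt{nn'}$ only rescales the factors and $\lambda$. We may thus assume $X=YY'^T$, where $Y=AQ/\sqrt n$ and $Y'=A'Q/\sqrt{n'}$.

For a pair $(U,V)$, let $\Lambda$ be the diagonal part of $Y^\dagger U$. If its diagonal entries are positive, write
$$U\Lambda^{-1}=Y(I+E)+W,\qquad V\Lambda=Y'(I+F)+W',\qquad Y^TW=0,\quad Y'^TW'=0.\tag{5}$$
Then $E$ has zero diagonal. For such pairs we define
$$\varrho(U,V)^2=\|M^{1/2}E\|_F^2+\|M^{1/2}F\|_F^2 .$$
The next lemma places a barrier at $\varrho=\rho$. Its proof is given in Section 4.

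**Lemma 1.** *For each admissible $B$ there are deterministic numbers $\theta,\nu,J$ with*
$$1-|Q_{jj}|\lesssim1/r,\qquad c\beta/r\le\nu\lesssim\beta/r,\qquad c\nu\sqrt k\le J\lesssim\nu\sqrt k,\tag{6}$$
*and with $Q_{jj}<0$ exactly for $j\in B$. If $n\ge r^C$, then with probability at least $1-1/n$ the following hold for all admissible $B$.*

*(i) Every nonnegative pair with $\varrho\le\rho$ satisfies $f_0\ge J+\nu\varrho^2-\nu\rho^2/4$. If also $f_0\le2J$, then $\|W\|_F+\|W'\|_F\le C\sqrt J$.*

*(ii) Some nonnegative pair with $\varrho<\rho$ satisfies $f_0\le J+\nu\rho^2/4$. In the symmetric model it has $U=V$.*

*(iii) The first and second sample moments of the rows of $A$ and $A'$ are within $r^{-20}$ of their expectations.*

*Proof of Theorem 1.* Set $\bar f=J+\nu\rho^2/2$. Let $\mathcal T_B$ consist of the nonnegative pairs for which $f_\lambda\le\bar f$, the diagonal of $\Lambda$ is positive, and $\varrho<\rho$. This set is open in the sublevel set, and it is nonempty by Lemma 1(ii).

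On $\mathcal T_B$ we have $(Y^\dagger U)_{jj}(Y'^\dagger V)_{jj}=1+F_{jj}\ge1-\rho$. Hence a limit of points of $\mathcal T_B$ still has positive $\Lambda$ and $\varrho\le\rho$. Equality would give $f_\lambda\ge f_0>\bar f$ by Lemma 1(i). So $\mathcal T_B$ is closed.

On $\mathcal T_B$ we have $J/2\le f_0\le2J$, while $\|X\|_F^2\asymp r^2$ by Lemma 1(iii). Together with (6), this gives (a).

Each column of $U\Lambda^{-1}$ is within $2\rho+C\sqrt J=o(1)$ of the corresponding column of $Y$. After centering, the $j$-th column of $Y$ has norm $1+o(1)$, and its correlation with the $j$-th column of $A$ is $Q_{jj}+o(1)$. The same applies to $V\Lambda$ and $Y'$, which gives (b).

If $\lambda>0$, the identity $\|U\|_F^2+\|V\|_F^2=\|U-V\|_F^2+2\operatorname{tr}(UV^T)$ shows that $\mathcal T_B$ is compact. If $\lambda=0$, scale invariance lets us restrict to $\Lambda=I$, and that slice is compact by Lemma 1(i). In both cases $f_\lambda$ attains its minimum over $\mathcal T_B$. Every feasible point near the minimizer either lies in $\mathcal T_B$ or has value above $\bar f$. This proves (c).

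The same argument on the compact set $\mathcal S_B$ gives a local minimizer of (2). The set $\mathcal S_B$ does not involve $\lambda$, and it contains all nonnegative matrices near the one in Lemma 1(ii). This proves (d). ∎

## 3 Consequences for Fast Algorithms

Alternating algorithms take long steps, so a local minimum alone need not stop them. A barrier does, because $f_\lambda$ is convex in each factor.

**Lemma 2.** *Consider a sequence of nonnegative pairs in which each step changes only one factor and does not increase $f_\lambda$. If one of its terms lies in $\mathcal T_B$, then so do all later terms and all limit points.*

*Proof of Lemma 2.* By convexity in the factor that changes, the segment between two consecutive terms stays in the sublevel set. A segment is connected, and $\mathcal T_B$ is open and closed in that set. ∎

### 3.1 SymANLS and SymHALS

SymANLS minimizes (3) over $U$ and $V$ in turn, and SymHALS does so one column at a time. For every $\lambda>0$, the iterates of both converge to a critical point of (3) [1, Theorems 3 and 4]. Lemma 2 locates this limit.

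**Corollary 2.** *In the symmetric model, on the event of Theorem 1, let $U_0=V_0\in\mathcal S_B$. For every $\lambda>0$, SymANLS and SymHALS converge to a point of $\mathcal T_B$. The limit has positive fitting error, and exactly the columns in $B$ are inverted.*

### 3.2 Algorithms for nonsymmetric NMF

**Corollary 3.** *In the rectangular model, on the event of Theorem 1, no monotone alternating algorithm leaves $\mathcal T_B$. This covers ANLS, HALS, greedy coordinate descent and the multiplicative updates.*

**Remark.** A small residual does not certify recovery. By Theorem 1(a), a local minimum can have an inverted column and relative squared error $r^{-4+o(1)}$. For uniform factors, it can have a constant fraction of inverted columns and relative squared error $O(r^{-5/2})$.

**Remark.** We do not estimate the probability that a random initialization reaches one of the sets $\mathcal T_B$. The constants are not optimized, so the theorem makes no prediction for the instance $n=50$, $r=5$ of [1]. It also concerns factorizations with exactly $r$ columns.

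## 4 Proofs for Section 2

### 4.1 Definitions and basic ingredients

Let $a\in\mathbb R^r$ have independent entries with density $p$. For a random variable $z$, write $\|z\|=(\mathbb Ez^2)^{1/2}$, and write $\operatorname{sd}z$ for its standard deviation. Every nonconstant affine function $z$ of $a$ has a log-concave density. Its distribution function, and the integral of that function, are also log-concave. We use the following standard consequences [17, Section 5].

- **(F1)** $\mathbb P(|z|>t\|z\|)\le Ce^{-ct}$. Hence $\|z\|_{L^s}\le Cs\|z\|$ for $s\ge1$.
- **(F2)** The density of $z$ is at most $1/\operatorname{sd}z$. With Chebyshev's inequality, this gives $\mathbb P(|z|\le t\|z\|)\le Ct^{2/3}$.
- **(F3)** $\mathbb P(z\ge\mathbb Ez+c\operatorname{sd}z)\ge c$.

**Lemma 3.** *If $\omega\ge0$ and $\|\omega\|\le\beta^{-C}\mathbb E\omega$, then $\mathbb E[\omega z^2]\lesssim\|z\|^2\,\mathbb E\omega$ for every affine $z$.*

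*Proof of Lemma 3.* Interpolation gives $\|\omega\|_{L^{s'}}\le(\mathbb E\omega)^{1-2/s}\|\omega\|^{2/s}$, where $s'$ is conjugate to $s\geq2$. For $s=\log(1/\beta)$, the right side is at most $e^{2C}\mathbb E\omega$. Now apply Hölder's inequality and (F1). ∎

Let $y=Qa$, so that $\mathbb Ey=m$ and $\mathbb Eyy^T=M$. Let $g=\max(-y,0)$ record the violated constraints. Define
$$\nu_j=\mathbb Eg_j,\qquad \mathbb E_jz=\frac{\mathbb E[g_jz]}{\nu_j},\qquad \ell_j=\mathbb E_jg_j,\qquad J=\mathbb E|g|^2=\sum_j\nu_j\ell_j,\qquad K=\mathbb E\,yg^T.$$
Everything is invariant under permutations that preserve $B$. We write $m_B,\nu_B$ for the values of $m_j,\nu_j$ on $B$, and $m',\nu$ for their values off $B$.

There are two cases.

- *Case I:* $p$ is not uniform, so $k=1$ and $\beta=1/r$.
- *Case II:* $p$ is uniform on $[0,2\mu]$.

The single index of $B$ in Case I is called *exceptional*. All other indices, in either case, are called *regular*.

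### 4.2 Choice of the angle

Let $b$ and $b'$ be the normalized indicator vectors of $B$ and its complement. Then $Qb=-\cos\theta\,b+\sin\theta\,b'$ and $Qb'=\sin\theta\,b+\cos\theta\,b'$. With $\phi=\arcsin\sqrt\beta$, we get
$$m_B=\mu\frac{\sin(\theta-\phi)}{\sin\phi},\qquad m'=\mu\frac{\cos(\theta-\phi)}{\cos\phi},\qquad |m|^2=km_B^2+(r-k)m'^2=\mu^2r .$$
At $\theta_0=2\phi$ we have $m_B=\mu$. Let $\theta_1$ be the first larger angle at which $m_B=\mu+L^2$ in Case I, or $m_B=\mu+L^2/\sqrt r$ in Case II. On $[\theta_0,\theta_1]$ we have
$$\theta\asymp m_B\sqrt\beta,\qquad 0\le\mu-m'\lesssim\sqrt{\beta/r}.$$
This gives the assertions about $Q_{jj}$ in Lemma 1.

For regular $j$, let $a_j^*=a_j$ if $j\notin B$ and $a_j^*=2\mu-a_j$ if $j\in B$. This variable has density $p$, and
$$y_j=|Q_{jj}|a_j^*-x_j,\qquad \mathbb Ex_j=\mu|Q_{jj}|-m_j,\qquad(\operatorname{sd}x_j)^2=1-Q_{jj}^2,$$
where $x_j$ is affine in the coordinates other than $a_j$. In particular $g_j\le|x_j|$. Averaging $g_j$ over $a_j$ gives $\omega_j(x_j)$ for a nondecreasing function $\omega_j$. Since $p$ is bounded above, and bounded below near zero,
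$$c\min(x_+,1)^2\le\omega_j(x)\le Cx_+^2.\tag{7}$$

For $j\notin B$, put $\sigma=\|x_j\|$. Here $\operatorname{sd}x_j\asymp\theta/\sqrt r$ and $-C(\operatorname{sd}x_j)^2\le\mathbb Ex_j\le\mu-m'$. So (F3) gives $\mathbb P(x_j\ge c\sigma)\ge c$. With (F1) and (7), we obtain
$$c\sqrt{\beta/r}\le\sigma\lesssim\sqrt{\beta/r},\qquad\nu\asymp\sigma^2,\qquad\|\omega_j(x_j)\|\le C\nu,\qquad\mathbb Eg_j^2\ge c\sigma^3.\tag{8}$$

For $i\in B$ in Case II, all $r-1$ coefficients of $x_i$ have magnitude $\asymp1/r$, and
$$\operatorname{sd}x_i\asymp r^{-1/2},\qquad \mu-m_B-C/r\le\mathbb Ex_i\le\mu-m_B,\qquad\|x_i\|\lesssim r^{-1/2},\qquad\|\omega_i(x_i)\|\le C/r.\tag{9}$$

**Lemma 4.** *Some $\theta\in[\theta_0,\theta_1]$ makes $K$ symmetric. For this angle, $c\,m_B\nu\le\nu_B\lesssim\nu$, and*
$$\mathbb E_jz^2\lesssim\|z\|^2\quad\text{for every index }j\text{ and every affine }z.\tag{10}$$

*Proof of Lemma 4.* First, (10) holds for $j\notin B$ at every angle in the interval. To see this, write $z=z'+v_j(a_j-\mu)$ with $z'$ independent of $a_j$. Lemma 3 and (8) bound $\mathbb E_jz'^2$ and $\mathbb E_jx_j^2$, and $a_j\le2|x_j|$ whenever $g_j>0$.

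By permutation invariance, $K$ is symmetric if and only if $K_{ij}=K_{ji}$ for one pair $i\in B$, $j\notin B$. Averaging over $i\in B$ gives
$$K_{ij}=\frac{\nu}{\sqrt k}\,\mathbb E_j\big[-\cos\theta\,b^Ta+\sin\theta\,b'^Ta\big].$$
With the coordinates outside $B$ fixed, $g_j$ is a nonincreasing function of $b^Ta$. Hence $\mathbb E_j[b^Ta]\le\mathbb E[b^Ta]$. Also $|\mathbb E_j[b'^Ta]-\mathbb E[b'^Ta]|\lesssim1$ by (10), and $\sin\theta/\sqrt k\lesssim r^{-1/2}$. Using (10) once more for the upper bound, we get
$$m_B\nu/2\le K_{ij}\lesssim\nu.\tag{11}$$
The average of $y_j$ over $j\notin B$ has mean $\mu-o(1)$ and variance $1/(r-k)$. By (F1), it lies in $[\mu/2,2\mu]$ outside an event of probability $Ce^{-c\sqrt r}$. Therefore
$$\mu\nu_B/2-r^{-10}\le K_{ji}\le2\mu\nu_B+r^{-10}.\tag{12}$$
The terms $r^{-10}$ are negligible, since $\nu\ge c/r^2$.

At $\theta_0$ we have $\nu_B\ge c/r$. In Case II this follows from (7), (9) and (F3). In Case I, $\|y_i-(2\mu-a_i)\|=o(1)$, and $\mathbb P(a_i>2\mu)>0$, because a nonincreasing density on $[0,2\mu]$ with mean $\mu$ is uniform. Since $\nu\lesssim\beta/r$, we conclude that $K_{ji}>K_{ij}$ at $\theta_0$.

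At $\theta_1$, (F1) gives $\nu_B\le Ce^{-cL^2}$ in Case I and $\nu_B\le Ce^{-cL^2}/r$ in Case II. Both bounds are $o(\nu)$, so $K_{ji}<K_{ij}$. By continuity, equality holds at some angle in between. There (11) and (12) give the bounds on $\nu_B$.

It remains to prove (10) for $i\in B$. In Case I, apply Lemma 3 to $g_i$, using $\nu_B\ge c\beta^2$. In Case II, $a_i$ is bounded, and Lemma 3 applies to $\omega_i(x_i)$ because $\|\omega_i(x_i)\|\le C\nu_B/\beta$. ∎

We fix this angle from now on.

### 4.3 Size of the violated constraints

Let $d=\cos(\theta-\phi)b-\sin(\theta-\phi)b'$. It is a unit vector orthogonal to $m$, with $|d|_\infty\lesssim k^{-1/2}$ and $|d|_1\lesssim k^{1/2}$.

**Lemma 5.**

*(a) For regular $j$, $\ell_j\lesssim r^{-1/2}$. For the exceptional index $i$, $\ell_i=o(m_B)$. Moreover, $c\nu\sqrt k\le J\lesssim\nu\sqrt k$.*

*(b) The diagonal part of $\mathbb Egg^T$ has Frobenius norm $\lesssim\nu$. The off-diagonal part has Frobenius norm $\lesssim\nu\sqrt\beta$.*

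*(c) We have $\|M^{-1/2}KM^{-1/2}\|_F^2\lesssim\nu\beta$. For all $w,w'$, we have $|w^TKw'|\le R(w)+R(w')$, where*
$$R(w)=C\nu(m^Tw)^2+\tilde O(\nu)\big(|w|^2+\sqrt k\,(d^Tw)^2\big).$$

*Proof of Lemma 5.* (a) For regular $j$, (10) gives $\ell_j\le\mathbb E_j|x_j|\lesssim\|x_j\|$. This is $\tilde O(\sqrt k/r)$ for $j\notin B$ and $\tilde O(r^{-1/2})$ for $j\in B$.

For the exceptional index, let $\Psi$ be the distribution function of $y_i$. By (F2), $\nu_B\ge\Psi(0)^2/2$, so $\Psi(0)=o(1)$. By (F3), $\Psi(m_B)\ge c$. Thus $\kappa=m_B^{-1}\log(\Psi(m_B)/\Psi(0))$ satisfies $\kappa m_B\to\infty$. Log-concavity gives $\Psi(t-u)\le e^{-\kappa u}\Psi(t)$ for $t\le0\le u$. Hence
$$\mathbb Eg_i^2=2\int_{-\infty}^0\int_0^\infty\Psi(t-u)\,du\,dt\le2\nu_B/\kappa,$$
and $\ell_i\le2/\kappa=o(m_B)$. Summing $\nu_j\ell_j$ gives the upper bound on $J$, and (8) gives the lower bound.

(b) The diagonal entries are $\nu_j\ell_j$, so the first claim follows from (a).

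For the second claim, suppose that $l$ is regular, $j\ne l$, and $Q_{ll}Q_{lj}\le0$. Then $g_l$ and $g_j$ are monotone in $a_l$ in opposite directions. Their covariance given the other coordinates is therefore nonpositive, and
$$\mathbb Eg_lg_j\le\mathbb E[\omega_l(x_l)g_j]\lesssim\nu\|x_l\|^2.$$
The sign condition holds when $l,j\notin B$, which gives the bound $\tilde O(\nu\beta/r)$. It also holds when $l\in B$, which gives $\tilde O(\nu/r)$ in Case II. For the exceptional index $i$, we have directly $\mathbb Eg_ig_j\le\mathbb E[g_i|x_j|]\lesssim\nu/r$. The squares of the off-diagonal entries thus sum to
$$\tilde O\big(r^2(\nu\beta/r)^2+kr(\nu/r)^2\big)=\tilde O(\nu^2\beta).$$

(c) Every entry of $K$ is $\tilde O(\nu)$ by (10). By permutation invariance, $K$ acts as a scalar on the zero-sum vectors supported in $B$, and likewise on those supported outside $B$. Each scalar is a difference of two entries, so it is $\tilde O(\nu)$.

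The remaining invariant plane has the orthonormal basis $d$ and $\hat m=m/|m|$. Since $\|d^Ty\|=1$, (10) gives
$$|d^TKd|\lesssim\nu|d|_1\lesssim\nu\sqrt k,\qquad|d^TK\hat m|\lesssim\nu|\hat m|_1\le\nu\sqrt r.$$
The variable $\hat m^Ty$ has mean $\mu\sqrt r$ and variance one, so $|\mathbb E_j[\hat m^Ty]|\le2\mu\sqrt r$. Also $\sum_j\hat m_j\nu_j\le2\nu\sqrt r$. Hence $|\hat m^TK\hat m|\le C\nu r$, with no logarithmic factor. Both claims follow by expanding in this basis and using $|m|=\mu\sqrt r$ and $2st\le s^2+t^2$. ∎

This completes the proof of (6). We will also use its consequence $\sqrt k\,J\lesssim\beta^2$.

### 4.4 Stiffness of the regular columns

The next lemma says that no combination of the other columns can vanish on the rows where a regular column is negative. This is the source of the barrier.

**Lemma 6.** *If $j$ is regular and $w_j=0$, then $\mathbb E_j|w^Ty|\gtrsim|M^{1/2}w|$.*

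*Proof of Lemma 6.* Put $v=Qw$, and write $w^Ty=z+v_j(a_j-\mu)$ with $z$ independent of $a_j$. Since $w_j=0$,
$$|v_j|\le(1-Q_{jj}^2)^{1/2}|w|\lesssim\sqrt\beta\,|w|.$$
Also $\|w^Ty\|=|M^{1/2}w|\ge|w|$. By (10), it therefore suffices to prove $\mathbb E_j|z|\gtrsim\|z\|$.

Suppose $j\notin B$. By Cauchy–Schwarz, (8) and (F2), the event $|z|\le t\|z\|$ has weight at most $Ct^{1/3}$ under $\mathbb E_j$. A small constant $t$ gives the claim.

Now suppose $j\in B$, so that we are in Case II. Here $x_j$ is rarely positive, and we need a finer argument. Consider the log-concave function
$$\psi(t)=\mathbb E\max(-y_j-t/\sqrt r,0)=\mathbb E\,\omega_j(x_j-t/\sqrt r).$$
It satisfies $\psi(0)=\nu_B\le1/r$. Split the $r-1$ coordinates of $x_j$ into $\lceil C'L^4\rceil$ groups of nearly equal size, with $C'$ a large constant. Applying (F3) independently to the groups gives
$$\mathbb P(x_j-\mathbb Ex_j\ge2L^2/\sqrt r)\ge e^{-CL^4}.$$
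By (7) and (9), it follows that $\psi(1)\ge e^{-CL^4}/r$. Log-concavity then gives $\psi(L^{-5})\ge\nu_B/2$.

Next, split the same coordinates into $\lceil L^{14}\rceil$ groups of nearly equal size. Some group $S$ satisfies $|v_S|\gtrsim\operatorname{sd}z$. Write $x_j=x'+x_S$, where $x_S$ is the centered contribution of $S$. Then $\operatorname{sd}x_S\le CL^{-7}/\sqrt r$. By monotonicity of $\omega_j$, (9) and (F1),
$$\mathbb E\omega_j(x')\ge\psi(L^{-5})-\|\omega_j(x_j)\|\,\mathbb P(x_S>L^{-5}/\sqrt r)^{1/2}\ge\frac{\nu_B}2-\frac{Ce^{-cL^2}}r\ge\frac{\nu_B}4.$$

Condition on the coordinates outside $S$. The event $x_S\ge0$ has probability $1/2$. By (F2), the event $|z|\le|v_S|/8$ has probability at most $1/4$. Hence
$$\nu_B\,\mathbb E_j|z|\ge\mathbb E\big[\omega_j(x')\,|z|\,\mathbf 1_{x_S\ge0}\big]\ge\nu_B|v_S|/128 .$$
So $\operatorname{sd}z\lesssim\mathbb E_j|z|$. Finally, (10) gives $|\mathbb Ez|\le\mathbb E_j|z|+\tilde O(\operatorname{sd}z)\lesssim\mathbb E_j|z|$. ∎

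### 4.5 Passing to finite samples

We first repair $y$ into a nonnegative vector. Since $m>0$ and $m^Ty=\mu\mathbf 1^Ta>0$ almost surely, we may define
$$\zeta=\frac{m^Tg}{m^Ty_+}\in[0,1),\qquad u=(1-\zeta)y_+\ge0.$$

Consider the first and second moments of $(a,y,g,u)$, together with the means of $g_j|w^Ty|$ for $|w|\le1$. We claim that with probability at least $1-1/n$, for all admissible $B$, their sample versions over the rows of $A$ and of $A'$ are accurate to $r^{-20}$.

Each variable involved is bounded in absolute value by $1+|a|^2$, whose $L^{2r}$ norm is at most $Cr^3$ by (F1). The Marcinkiewicz–Zygmund inequality bounds the $L^{s}$ norm of a centered sample mean by $C\sqrt{s/n}$ times the $L^{s}$ norm of one term, for $s\geq2$. Taking $s=2r$, a single sample mean deviates by more than $r^{-21}$ with probability at most $(r^C/n)^r$.

Take a union bound over at most $2^r$ sets $B$ and over an $r^{-25}$-net of the unit ball, which has at most $r^{Cr}$ points. On the resulting event, the sample and true means of $g_j|w^Ty|$ are $Cr$-Lipschitz in $w$, so the net suffices. This proves the claim when $n\ge r^C$ for a large enough $C$, and it includes Lemma 1(iii).

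Below we replace these sample means by their expectations. The total error is $O(r^{-10})$. It is absorbed in $\tilde O(\nu\sqrt\beta)$, because $\nu\sqrt\beta\ge cr^{-5/2}$.

### 4.6 Proof of Lemma 1(ii)

Let the rows of $U$ and $V$ be the values of $u$ at the rows of $A$ and $A'$, divided by $\sqrt n$ and $\sqrt{n'}$ respectively. Put $\delta=u-y=g-\zeta y_+$. Then $m^T\delta=0$, and
$$\mathbb E|\delta|^2=J+\epsilon,\qquad\epsilon=\mathbb E\,\zeta^2|y_+|^2.$$

Outside an event of probability $O(r^{-40})$, we have $\mathbf 1^Ta\ge\mu r/2$ and $|a|^2\le Cr$. There $\zeta^2|y_+|^2\le C(m^Tg)^2/r$, and in all cases $\zeta|y_+|\le|a|$. Lemma 5(a) and (b) give
$$\epsilon\le\frac Cr\,\mathbb E(m^Tg)^2+r^{-10}\lesssim\frac Jr+\nu\sqrt\beta\lesssim\nu\sqrt\beta .$$

Let $Z=\mathbb Ey\delta^T$ and $\Delta=\mathbb E\delta\delta^T$, and let $\Pi$ be the orthogonal projection onto $m^\perp$. Up to the sampling error,
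$$f_0(U,V)=\langle M,\Delta\rangle+\operatorname{tr}(Z^2)+2\langle Z,\Delta\rangle+\tfrac12\|\Delta\|_F^2.$$
Since $Z=Z\Pi$ and $\Delta=\Pi\Delta\Pi$, this is at most
$$J+\epsilon+2\|\Pi Z\Pi\|_F^2+2\|\Delta\|_F^2.$$
The vector $\Pi y$ has second moment matrix $\Pi$. Bessel's inequality therefore gives $\|\Pi Z\Pi\|_F\le\|\Pi K\Pi\|_F+\sqrt\epsilon$. Moreover, $\|\Pi K\Pi\|_F^2\lesssim\nu\beta$ by Lemma 5(c), and $\|\Delta\|_F^2\le(J+\epsilon)^2\lesssim\nu\beta^2$. As $\sqrt\beta=\rho^4$, we obtain
$$f_0\le J+\tilde O(\nu\sqrt\beta)\le J+\nu\rho^2/4.$$

Finally, $\|U-Y\|_F+\|V-Y'\|_F\le C\sqrt J$. Hence $\|M^{1/2}(Y^\dagger U-I)\|_F$, $\|M^{1/2}(Y'^\dagger V-I)\|_F$ and $\|\Lambda-I\|_F$ are at most $C\sqrt J$. The columns of $M^{1/2}$ have norm $\lesssim1$, so $\varrho\lesssim\sqrt J\lesssim\beta$. In particular $\varrho<\rho$. ∎

### 4.7 Proof of Lemma 1(i)

Since $J\ge c\nu$, the lower bound is immediate if $f_0>2J$. Assume $f_0\le2J$ and $\varrho\le\rho$. Define
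$$N=E+F^T+EF^T,\qquad q^2=\|E\|_F^2+\|F\|_F^2,\qquad s^2=|E^Tm|^2+|F^Tm|^2,$$
so that $\varrho^2=q^2+s^2$. Let $F^0$ be $F$ with its diagonal set to zero.

**Step 1: a dual lower bound.** By (5), the residual is a sum of four mutually orthogonal terms:
$$UV^T-X=YNY'^T+W(I+F)^TY'^T+Y(I+E)W'^T+WW'^T.$$
Both $Y^TY$ and $Y'^TY'$ dominate $(1-r^{-19})M$, and $M\succeq I$. Therefore
$$(1+r^{-18})f_0\ge\tfrac12\|M^{1/2}NM^{1/2}\|_F^2+\tfrac12\|W(I+F)^T\|_F^2+\tfrac12\|W'(I+E)^T\|_F^2.\tag{13}$$
Thus $\|N\|_F$, $\|W\|_F$ and $\|W'\|_F$ are at most $C\sqrt J$, which proves the second assertion of Lemma 1(i). Since $E$ has zero diagonal, we also get
$$|\operatorname{diag}F|\le\|N\|_F+q^2\lesssim\beta+q^2.\tag{14}$$

Define
$$\tau_j(w)=\mathbb E_j|w^Ty|,\qquad\gamma_j(w)=\frac{\nu_j}2\,\frac{\tau_j(w)^2}{\ell_j+\tau_j(w)}.$$
Let $G=\max(-Y,0)$. Define a matrix $\Gamma$ with $0\le\Gamma\le2G$ by
$$\Gamma_{lj}=G_{lj}\big(1-t_j\operatorname{sign}(YE)_{lj}\big),\qquad t_j=\frac{\tau_j(E_{:j})}{\ell_j+\tau_j(E_{:j})}.$$
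Completing the square and using $Y(I+E)+W\ge0$, we find
$$\tfrac12\|W(I+F)^T\|_F^2\ge\langle\Gamma,W\rangle-\tfrac12\|\Gamma(I+F)^{-1}\|_F^2\ge-\langle\Gamma,Y(I+E)\rangle-\tfrac12\|\Gamma(I+F)^{-1}\|_F^2.$$

In Frobenius norm, $(I+F)^{-1}(I+F)^{-T}=I-F-F^T+O(q^2)$. Entrywise, $0\le\Gamma^T\Gamma\le4G^TG$. Treating diagonal and off-diagonal entries separately with Lemma 5(b) and (14) gives
$$\|\Gamma(I+F)^{-1}\|_F^2\le\|\Gamma\|_F^2+\tilde O(\nu)(q^2+\sqrt\beta).$$

On the support of $\Gamma$ we have $Y=-G$. Hence, up to the sampling error,
$$-\langle\Gamma,Y(I+E)\rangle-\tfrac12\|\Gamma\|_F^2\ge\tfrac J2-\langle K,E\rangle+\sum_j\nu_j\big(t_j\tau_j(E_{:j})-\tfrac12t_j^2\ell_j\big).$$
The $j$-th summand is at least $\gamma_j(E_{:j})$, because $t_j\ell_j\le\tau_j(E_{:j})$.

The last term of (13) is treated in the same way, with the signs and the numbers $t_j$ now defined from $F^0$. The diagonal of $F$ causes an additional error of at most $\sum_j|F_{jj}|\,\mathbb Eg_j^2\lesssim\nu(q^2+\beta)$.

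The symmetry of $K$ now removes the linear terms. It gives $\langle K,E+F\rangle=\langle K,N\rangle-\langle K,EF^T\rangle$. By Lemma 5(c),
$$\tfrac12\|M^{1/2}NM^{1/2}\|_F^2-\langle K,N\rangle\ge-\tfrac12\|M^{-1/2}KM^{-1/2}\|_F^2\ge-\tilde O(\nu\beta).$$
Collecting these bounds yields
$$f_0\ge J+\langle K,EF^T\rangle+\sum_j\big(\gamma_j(E_{:j})+\gamma_j(F^0_{:j})\big)-\tilde O(\nu)(q^2+\sqrt\beta).\tag{15}$$

**Step 2: the regular columns control the quadratic terms.** Define
$$e_j=|M^{1/2}E_{:j}|,\qquad e'_j=|M^{1/2}F^0_{:j}|,\qquad H(t)=\frac{t^2}{r^{-1/2}+t},\qquad\Sigma=\sum_{j\text{ regular}}\big(H(e_j)+H(e'_j)\big).$$
By Lemmas 4, 5(a) and 6, the regular indices contribute $\gtrsim\nu\Sigma$ to the sum in (15). By (14), the vectors $(e_j)$ and $(e'_j)$ have norm at most $2\rho$. Since $r^{-1/2}\le\rho$,
$$\sum_{j\text{ regular}}(e_j^2+e_j'^2)\le3\rho\Sigma.\tag{16}$$
We claim that
$$q^2+\sqrt k\,\big(|E^Td|^2+|F^Td|^2\big)\lesssim\rho\Sigma+\beta^2.\tag{17}$$

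Inequality (16) controls the off-diagonal entries of $E$ and $F$ in regular columns. The identity $E+F^T=N-EF^T$ pairs every other nonzero entry with a controlled entry or with a zero diagonal entry of $E$. Here we use that at most one index is exceptional. Thus $q^2\le C(\rho\Sigma+\|N\|_F^2+q^4)$. Since $q\le\rho$, the last term can be absorbed. This bounds $q^2$ as claimed, and it proves (17) when $k=1$.

For $k>1$, all indices are regular. Split the bound $|Ed|\le\sum_j|d_j|e_j$ into two parts.

- If $e_j\le r^{-1/2}$, then $e_j^2\le2H(e_j)/\sqrt r$. These indices contribute at most $(2\Sigma/\sqrt r)^{1/2}$.
- If $e_j>r^{-1/2}$, then $e_j\le2H(e_j)$. These indices contribute at most $\min(2\rho,\,2|d|_\infty\Sigma)$.

Hence $\sqrt k\,|Ed|^2\lesssim(\sqrt\beta+\rho)\Sigma\lesssim\rho\Sigma$. The same bound holds for $F^0d$, and $\sqrt k\,|(F-F^0)d|^2\lesssim q^2$.

The identities $(I+E)F^Td=(N-E)d$ and $(I+F)E^Td=(N^T-F)d$ give
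$$|F^Td|\le2(|Ed|+\|N\|_F),\qquad|E^Td|\le2(|Fd|+\|N\|_F).$$
Since $\sqrt k\,\|N\|_F^2\lesssim\beta^2$, this proves (17).

**Step 3: the column means.** Apply Lemma 5(c) to $\langle K,EF^T\rangle=\sum_jF_{:j}^TKE_{:j}$ and use (17). For a constant $C_1$ with no logarithmic factor, we get
$$\nu\varrho^2+|\langle K,EF^T\rangle|\le C_1\nu s^2+\tilde O(\nu)(\rho\Sigma+\beta^2).\tag{18}$$
By (16) and (17), the regular columns and the diagonal of $F$ contribute $\tilde O(\rho\Sigma+\beta^2)$ to $s^2$.

It remains to treat $w=E_{:i}$ and $w=F^0_{:i}$ for the exceptional index $i$, if there is one. By (10),
$$|m^Tw|\le\tau_i(w)+\tilde O(|w|),\qquad\tau_i(w)\lesssim\rho.$$
Lemmas 4 and 5(a) give $\nu_B\ge c\,m_B\nu$ and $\ell_i+\tau_i(w)=o(m_B)$. Therefore $\gamma_i(w)\ge4C_1\nu\,\tau_i(w)^2$ once $\beta_0$ is small. It follows that $C_1\nu s^2$ is at most the exceptional part of the sum in (15), plus $\tilde O(\nu)(\rho\Sigma+\beta^2)$.

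Substituting into (15) and using (17) and (18), we obtain
$$f_0\ge J+\nu\varrho^2+\nu\Sigma\big(cL^{-C}-\tilde O(\rho)\big)-\tilde O(\nu\sqrt\beta).$$
Recall that $\rho=\beta^{1/8}$. For small $\beta_0$, the coefficient of $\nu\Sigma$ is positive and the last error is at most $\nu\rho^2/4$. This proves Lemma 1(i), and with it Theorem 1. ∎
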